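\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{lemma}{LEMMA}[section]
\newtheorem{proposition}{PROPOSITION}[section]
\newtheorem{assumption}{ASSUMPTION}[section]
\newcommand{\E}{\operatorname{\mathsf E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\IF}{\boldsymbol{1}}
\newcommand{\CO}{\mathcal O}
\newcommand{\ct}{\mathcal T}
\newcommand{\cU}{\mathcal U_\tau(q,c_0(J),M)}

\begin{document}
\title{Large Spatial Covariance Matrix Estimation for Time Series via Hard Thresholding: the Moment Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To explain as directly as possible how time dependence enters large covariance matrix estimation, this paper gives a short, self-contained proof of the main theorem of Song (2011). For $J$ variables and $T$ observations with dependence level $\chi$, that theorem says that hard thresholding attains the i.i.d.\ rates in the operator and Frobenius norms, with $T$ replaced by $T/\chi$. We bound a moment of each sample covariance by factoring a difference of two powers, and we pass to both norms by summing one scalar inequality. No exponential moment, differentiation or optimization is involved. The argument needs only moments of order $\log J$ in place of boundedness, covers bounded and growing $J$ together, and also bounds the expected loss. Combined with a standard coupling, the same identity gives the companion result for $\beta$-mixing series.

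{\it Keywords}: Covariance Estimation, Thresholding, Time Series, Fractional Cover, Moment Inequality

{\it JEL classification}: C13, C14, C32
\end{abstract}

\section{Introduction}
\subsection{Thresholding under Time Dependence}
Panels of economic and financial series often have many variables, few dates and substantial serial dependence. Their sample covariance matrix is then unreliable. When the variables have no natural order, a common remedy is to set its small entries to zero. This estimator was analyzed for independent data by Bickel and Levina (2008) and El Karoui (2008). Song (2011, Theorem 3.1) extended the rates of Bickel and Levina to series whose dependence is measured by the fractional covers of Janson (2004). Other measures of dependence were later treated by Chen, Xu and Wu (2013) and Shu and Nan (2019). The question we address is: how little is needed to prove Song's theorem?

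\subsection{Relation with Existing Proofs}
Song's argument is brief because it refers to two longer ones. It takes an exponential tail bound from Janson (2004) and inserts it into the proofs of Theorems 1 and 2 of Bickel and Levina (2008). These split the error into several terms according to which true and estimated entries exceed the threshold, and they treat the two norms separately.

Both halves have since been shortened. Pelekis, Ramon and Wang (2015) derive Janson's bound from a H\"older inequality for colorings. Short deterministic passages from entrywise error to matrix error appear in Wainwright (2019, Section 6.5) and, for time series, in Liu, Song and Feng (2026). Joining these gives the simplest earlier route known to us. One passes to an exact cover, factors the moment generating function, bounds each factor by Hoeffding's lemma, and optimizes the Chernoff parameter. One then takes union bounds for products and for means, and applies the deterministic step. The failure probability is a power of $1/J$, so bounded $J$ needs a further argument.

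Our proof is simpler in three respects. \textit{First}, the chain of exponential estimates is replaced by one algebraic identity, \eqref{eq:identity} below, followed by H\"older's inequality. \textit{Second}, the cover is used as given, in the calculation one would make for a variance. \textit{Third}, a single scalar inequality, \eqref{eq:scalar}, holds at every outcome. Summing it gives both norms, in probability and in expectation, for every $J$.

The ingredients have precedents. For independent summands, Lemma \ref{lem:moment} is a Marcinkiewicz--Zygmund type inequality with the constant of Rio (2009); see also Pinelis (1994). Leaving out one summand is Stein's device, and Chatterjee (2007) uses its exchangeable pair form to bound even moments. Decomposing a sum along a fractional cover is Janson's idea, and Gradwohl and Yehudayoff (2007) combine colorings with high moments. Bounding the error of a well estimated entry by the smaller of its size and a multiple of the threshold is standard in the tradition of Donoho and Johnstone (1994); see Cai and Zhou (2012) and Rigollet and H\"utter (2023). So is the use of a moment of logarithmic order. Our contribution is to arrange these ideas into a complete proof that quotes only the inequalities of H\"older, Jensen, Minkowski and Markov.

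Section \ref{sec:setup} fixes notation, Section \ref{sec:results} states the results, and Section \ref{sec:discussion} discusses their scope. The proofs are in the appendix. Its first three proofs are the whole argument for the main theorem.

\section{Large Spatial Covariance Matrices of Time Series}\label{sec:setup}
Let $X_1,\ldots,X_T$ be random vectors in $\mathbb R^J$, $J\geqslant2$, with mean zero and common covariance matrix $\Sigma=[\sigma_{ij}]$. With $\bar X=T^{-1}\sum_tX_t$, the sample covariance matrix and its thresholded version are
\[
\hat\Sigma=[\hat\sigma_{ij}]=T^{-1}\sum_tX_tX_t^\top-\bar X\bar X^\top,
\qquad T_s(\hat\Sigma)=[\hat\sigma_{ij}\IF(|\hat\sigma_{ij}|\geqslant s)].
\]
For $0\leqslant q<1$ and any positive function $c_0(J)$, the sparsity class is
\[
\cU=\Big\{\Sigma:\ \sigma_{ii}\leqslant M,\ \sum_j|\sigma_{ij}|^q\leqslant c_0(J)\ \text{for all }i\Big\},
\]
where $|\sigma|^0$ means $\IF(\sigma\ne0)$. For a symmetric matrix $A$, put $L_r(A)=\max_i\sum_j|a_{ij}|^r$. The operator and Frobenius norms satisfy
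\begin{equation}\label{eq:norms}
\|A\|\leqslant L_1(A),\qquad J^{-1}\|A\|_F^2\leqslant L_2(A).
\end{equation}
The first bound follows by looking at the largest coordinate of an eigenvector. For a random variable $Y$ we write $\|Y\|_n=(\E|Y|^n)^{1/n}$.

Consider a series indexed by $\ct=\{1,\ldots,T\}$. Following Janson (2004), a \textit{proper fractional cover} is a finite family of sets $\ct_k\subseteq\ct$ with weights $w_k\geqslant0$ such that
\begin{itemize}
\item the variables indexed by any one $\ct_k$ are independent;
\item $d_t=\sum_{k:\,t\in\ct_k}w_k\geqslant1$ for every $t$.
\end{itemize}
The least possible value of $\sum_kw_k$ is denoted by $\mathcal X^*(\ct)$. It is $1$ for an independent series and at most $m+1$ for an $m$-dependent one.

We write $\chi$ for the value of $\mathcal X^*(\ct)$ for the observations $(X_t)_t$. More generally, $\chi$ may be any common upper bound on its values for the scalar series $(X_{ti}X_{tj})_t$ and $(X_{ti})_t$, each with its own cover. Throughout,
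\[
\theta=\sqrt{\frac{\chi\log J}{T}},\qquad p=2\lceil\log J\rceil .
\]
Thus $p$ is even and $2\log J\leqslant p\leqslant4\log J$.

\section{Properties of the Estimate}\label{sec:results}
\subsection{Consistency Rate as a Function of the Dependence Level}
\begin{theorem}[Dependence divides the sample size; Song, 2011]\label{th:main}
Suppose that $|X_{ti}X_{tj}|\leqslant M_t$ almost surely, or only that $\|X_{ti}X_{tj}\|_p\leqslant M_t$, for all $t,i,j$, where $T^{-1}\sum_tM_t^2\leqslant C'$. Fix $M'\geqslant50\sqrt{C'}$ and put $s=M'\theta$. If $\theta\to0$, then uniformly on $\cU$,
\begin{align*}
\|T_s(\hat\Sigma)-\Sigma\|&=\CO_P\Big[c_0(J)\Big\{\frac{\chi\log J}{T}\Big\}^{(1-q)/2}\Big],\\
J^{-1}\|T_s(\hat\Sigma)-\Sigma\|_F^2&=\CO_P\Big[c_0(J)\Big\{\frac{\chi\log J}{T}\Big\}^{1-q/2}\Big].
\end{align*}
\end{theorem}
The theorem follows from two lemmas. Time dependence enters only the first, and sparsity only the second.

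\begin{lemma}[Even moments behave like variances]\label{lem:moment}
Let $n\geqslant2$ be even. Let $Y_1,\ldots,Y_T$ be centered random variables with finite $n$th moments and $\mathcal X^*(\ct)\leqslant\chi$. Then
\[
\Big\|\sum_tY_t\Big\|_n^2\leqslant(n-1)\,\chi\sum_t\|Y_t\|_n^2 .
\]
\end{lemma}

\begin{lemma}[One moment controls thresholding]\label{lem:threshold}
Let $\Sigma\in\cU$ and $s>0$. Let $\tilde\Sigma$ be a symmetric random matrix with $\|\tilde\sigma_{ij}-\sigma_{ij}\|_p\leqslant s/10$ for all $i,j$. There is a random variable $R\geqslant0$ with $\P(R>0)\leqslant\E R\leqslant1/J$ such that
\begin{equation}\label{eq:master}
L_r\{T_s(\tilde\Sigma)-\Sigma\}\leqslant c_0(J)(2s)^{r-q}+(2s)^rR,\qquad r=1,2.
\end{equation}
If $s$ stays bounded, the left side is $\CO_P\{c_0(J)s^{r-q}\}$, uniformly in $J$ and $\Sigma$.
\end{lemma}

\subsection{Interpretation of the Hypotheses}
Two points are left informal in Song (2011), and both need a definite meaning.

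\textit{First}, the notation there can be read as measuring the dependence of the products alone. Since $\hat\Sigma$ is centered at $\bar X$, this would not suffice. Let $X_{t1}$ be the same random sign for all $t$, and let all other coordinates be independent random signs. Every product series is then i.i.d.\ and $\Sigma=I$, but $\hat\sigma_{11}=0$. This is why $\chi$ also refers to the coordinates.

\textit{Second}, the bound $|X_{ti}X_{tj}|\leqslant M_t$ is said to hold ``with a high probability'', while the proof uses it as an almost sure bound. An arbitrary exceptional event cannot be allowed. Let the $X_t$ be i.i.d., equal to $0$ with probability $1-T^{-2}$ and otherwise uniform on $\{-T,T\}^J$. Then $\Sigma=I$ and $\chi=1$. Yet with probability at least $1-1/T$ all the data vanish, and both losses equal $1$.

The moment hypothesis of Theorem \ref{th:main} is one valid way to allow exceptions. Another is to require that they contribute little to $\Sigma$.

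\begin{proposition}[Bounds holding with high probability]\label{prop:whp}
In Theorem \ref{th:main}, replace the hypothesis on $X_{ti}X_{tj}$ by
\begin{gather*}
\P(|X_{ti}X_{tj}|\leqslant M_t\text{ for all }t,i,j)\to1\quad\text{uniformly},\\
b=\max_{i,j}\Big|T^{-1}\sum_t\E\{X_{ti}X_{tj}\IF(|X_{ti}X_{tj}|>M_t)\}\Big|\leqslant B\theta,
\end{gather*}
with $B$ constant. Then both rates hold for any fixed $M'\geqslant50\sqrt{C'}+30B$.
\end{proposition}

\subsection{Consistency Rate under $\beta$-Mixing}
The same tools give Song's Theorem 3.2. For two $\sigma$-fields, let $\beta$ be the total variation distance between their joint law and the product of the marginals. The coefficient of a series $(V_t)$ at lag $\ell$ is $\sup_t\beta\{\sigma(V_u:u\leqslant t),\sigma(V_u:u\geqslant t+\ell)\}$.

\begin{assumption}\label{ass:mix}
For constants $M,v,\delta>0$ and all $i,j$:
\begin{itemize}
\item[A1] $|X_{ti}X_{tj}|\leqslant M$ almost surely for every $t$;
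\item[A2] every sum of $m$ consecutive terms of $(X_{ti}X_{tj})_t$ has variance at most $v^2m$;
\item[A3] at lag $\ell=\lceil\sqrt{T/\log J}\rceil$, the coefficients of $(X_{ti}X_{tj})_t$ and $(X_{ti})_t$ are at most $\beta_{mix}=\CO\{J^{-2-\delta}(T\log J)^{-1/2}\}$.
\end{itemize}
\end{assumption}
We read Song's zero mean condition on the products as centering. The lag is not specified in that paper, and $\ell$ has the order of the block length in its proof. The same bound at any smaller lag implies A3.

\begin{theorem}[Fast mixing preserves the i.i.d.\ rate; Song, 2011]\label{th:mix}
Let Assumption \ref{ass:mix} hold and let $\log J/T\to0$. Fix $M'\geqslant640M+80v$ and put $s=M'\sqrt{\log J/T}$. Then both conclusions of Theorem \ref{th:main} hold with $\chi$ replaced by $1$.
\end{theorem}

\section{Concluding Remarks and Discussion}\label{sec:discussion}
We have reduced the consistency rate of the thresholded estimate to a moment identity and a scalar inequality.

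\medskip
\textit{Finite Samples}

In Theorem \ref{th:main}, inequality \eqref{eq:master} applies as soon as $\theta\leqslant1/8$. The two losses are then at most $c_0(J)(2s)^{1-q}$ and $c_0(J)(2s)^{2-q}$ with probability at least $1-1/J$. Their expectations exceed these bounds by at most $2s/J$ and $4s^2/J$ respectively.

\medskip
\textit{Scope}

For Gaussian data, $\|X_{ti}X_{tj}\|_p$ grows like $\log J$, so Theorem \ref{th:main} does not contain the Gaussian theorem of Bickel and Levina (2008). We do not treat the cross-validation result or the variable clustering procedure of Song (2011). The constants have not been optimized.

\section{Appendix}
\noindent\textbf{Proof of Lemma \ref{lem:moment}}
Put $S=\sum_tY_t$ and $S_t=S-Y_t$. Suppose first that the $Y_t$ are independent. Then $\E(Y_tS_t^{n-1})=0$, so
\begin{equation}\label{eq:identity}
\|S\|_n^n=\sum_t\E\{Y_t(S^{n-1}-S_t^{n-1})\}=\sum_t\sum_{h=0}^{n-2}\E(Y_t^2\,S^h\,S_t^{n-2-h}).
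\end{equation}
Since $S_t=\E(S\mid S_t)$, Jensen's inequality gives $\|S_t\|_n\leqslant\|S\|_n$. By H\"older's inequality, each term on the right of \eqref{eq:identity} is therefore at most $\|Y_t\|_n^2\|S\|_n^{n-2}$. Hence $\|S\|_n^2\leqslant(n-1)\sum_t\|Y_t\|_n^2$.

In general, take a proper fractional cover of total weight at most $\chi$. Then $S=\sum_kw_kZ_k$, where $Z_k=\sum_{t\in\ct_k}Y_t/d_t$ has independent summands. By Minkowski, Cauchy--Schwarz and the independent case,
\[
\|S\|_n^2\leqslant\chi\sum_kw_k\|Z_k\|_n^2\leqslant(n-1)\chi\sum_t\|Y_t\|_n^2/d_t ,
\]
and $d_t\geqslant1$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem:threshold}}
For real $x$ and $\sigma$, put $D=|x\IF(|x|\geqslant s)-\sigma|$ and $z=2|x-\sigma|/s$. Always $D\leqslant s+|x-\sigma|\leqslant2s\max(1,z)$. If $z\leqslant1$, then also $D\leqslant|\sigma|$: either $|x|<s$ and $D=|\sigma|$, or $|x|\geqslant s$ and $D\leqslant s/2\leqslant|\sigma|$. As $q<r\leqslant p$, it follows that
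\begin{equation}\label{eq:scalar}
D^r\leqslant|\sigma|^q(2s)^{r-q}+(2s)^rz^p\IF(z>1).
\end{equation}
Take $(x,\sigma)=(\tilde\sigma_{ij},\sigma_{ij})$ and sum along a row. This gives \eqref{eq:master} with $R=\sum_{i,j}z_{ij}^p\IF(z_{ij}>1)$. Since $R$ is either $0$ or larger than $1$,
\[
\P(R>0)\leqslant\E R\leqslant J^25^{-p}\leqslant J^{2-2\log5}\leqslant1/J .
\]
Consequently $\P\{R>u\,c_0(J)\}\leqslant J^{-1}\min[1,1/\{u\,c_0(J)\}]$. This tends to $0$ as $u\to\infty$, uniformly in $J$: use the first bound for large $J$ and the second for the finitely many others. So $R=\CO_P\{c_0(J)\}$, which gives the last assertion. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:main}}
Put $K=\sqrt{C'}$, so that $T^{-1}\sum_tM_t\leqslant K$. We have $\|X_{ti}X_{tj}-\sigma_{ij}\|_p\leqslant2M_t$ and $\|X_{ti}\|_{2p}^2=\|X_{ti}^2\|_p\leqslant M_t$. Since $p\chi/T\leqslant4\theta^2$, Lemma \ref{lem:moment} with $n=p$ and $n=2p$ gives
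\[
\|\hat\sigma_{ij}-\sigma_{ij}\|_p
\leqslant\Big\|\frac1T\sum_t(X_{ti}X_{tj}-\sigma_{ij})\Big\|_p+\|\bar X_i\|_{2p}\|\bar X_j\|_{2p}
\leqslant4K\theta+8K\theta^2 .
\]
Once $\theta\leqslant1/8$, this is at most $5K\theta\leqslant s/10$. Lemma \ref{lem:threshold} and \eqref{eq:norms} give both rates. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:whp}}
Put $V'_{tij}=X_{ti}X_{tj}\IF(|X_{ti}X_{tj}|\leqslant M_t)$ and $X'_{ti}=X_{ti}\IF(X_{ti}^2\leqslant M_t)$, and denote time averages by bars. The symmetric matrix with entries $\tilde\sigma_{ij}=\bar V'_{ij}-\bar X'_i\bar X'_j$ equals $\hat\Sigma$ with probability tending to one.

We have $|\E\bar V'_{ij}-\sigma_{ij}|\leqslant b$. Since $\E X'_{ti}=-\E\{X_{ti}\IF(X_{ti}^2>M_t)\}$, Jensen's inequality gives $(\E\bar X'_i)^2\leqslant b$. Truncation preserves the covers, so Lemma \ref{lem:moment} yields
\[
\|\bar V'_{ij}-\E\bar V'_{ij}\|_p\leqslant4K\theta,\qquad\|\bar X'_i-\E\bar X'_i\|_{2p}^2\leqslant32K\theta^2 .
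\]
Hence $\|\tilde\sigma_{ij}-\sigma_{ij}\|_p\leqslant3b+4K\theta+64K\theta^2$. This is at most $s/10$ once $\theta\leqslant1/64$, and Lemma \ref{lem:threshold} applies. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{th:mix}}
Let $Y_t$ be independent and centered, with $|Y_t|\leqslant a$ and $\sum_t\E Y_t^2\leqslant\nu$, and put $N=\|\sum_tY_t\|_p$. In \eqref{eq:identity}, bound $|S|$ and $|S_t|$ by $|S_t|+a$, which is independent of $Y_t$. This gives $N^p\leqslant p\nu(N+a)^{p-2}$. If $N>pa$, then $(N+a)^{p-2}\leqslant eN^{p-2}$. So we obtain the moment form of Bernstein's inequality,
\begin{equation}\label{eq:bernstein}
N\leqslant\max(pa,\sqrt{ep\nu}).
\end{equation}

We also use the coupling lemma of Berbee (1979). Given real random variables $W_1,\ldots,W_m$, there are, on an enlarged probability space, independent $W_1^*,\ldots,W_m^*$ with the same marginal laws such that $W_1^*=W_1$ and
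\[
\P(W_k^*\neq W_k)\leqslant\beta\{\sigma(W_1,\ldots,W_{k-1}),\sigma(W_k)\}.
\]

Write $\eta=\sqrt{\log J/T}$ and assume $\eta\leqslant1$. Then $1/\eta\leqslant\ell\leqslant2/\eta$ and $p\leqslant4T\eta^2$. Cut $\ct$ into consecutive blocks of length $\ell$, the last possibly shorter. For each series $(X_{ti}X_{tj}-\sigma_{ij})_t$, $i\leqslant j$, and each series $(X_{ti})_t$, apply the coupling to the odd block sums and to the even block sums. Let $\tilde\Sigma$ be the symmetric matrix obtained from $\hat\Sigma$ by substituting the coupled sums. There are at most $2J^2$ series, so
\[
\P(\tilde\Sigma\neq\hat\Sigma)\leqslant2J^2(T/\ell)\beta_{mix}=\CO(J^{-\delta}).
\]

For the products, apply \eqref{eq:bernstein} to each parity with $a=2M\ell$ and $\nu=v^2T$. They contribute at most $(32M+8v)\eta$ to $\|\tilde\sigma_{ij}-\sigma_{ij}\|_p$. For the means, apply Lemma \ref{lem:moment} to the coupled block sums with $n=2p$ and $\chi=2$. They contribute at most $4p\ell M/T\leqslant32M\eta$. The total is at most $s/10$, so Lemma \ref{lem:threshold} gives both rates for $\tilde\Sigma$.

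The coupling fails with probability below any given $\varepsilon$ once $J$ exceeds some $J_0$. It remains to treat $J\leqslant J_0$. The coupling lemma gives $|\E X_{ti}X_{ui}|\leqslant2M\beta_{mix}$ for $|t-u|\geqslant\ell$. Therefore
\[
\E|\hat\sigma_{ij}-\sigma_{ij}|\leqslant\frac{v}{\sqrt T}+\max_k\Var\bar X_k\leqslant\frac{v}{\sqrt T}+\frac{2M\ell}{T}+2M\beta_{mix}=\CO(s).
\]
Thus $L_r\{T_s(\hat\Sigma)-\Sigma\}\leqslant J_0(s+\max_{i,j}|\hat\sigma_{ij}-\sigma_{ij}|)^r=\CO_P(s^r)$. This suffices, because $s\to0$ and $\min_{J\leqslant J_0}c_0(J)>0$. \hfill$\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}
Berbee, H. C. P. (1979). \textit{Random Walks with Stationary Increments and Renewal Theory}. Mathematical Centre Tracts 112, Amsterdam.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. \textit{Annals of Statistics}, 36:2577--2604.

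Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. \textit{Annals of Statistics}, 40:2389--2420.

Chatterjee, S. (2007). Stein's method for concentration inequalities. \textit{Probability Theory and Related Fields}, 138:305--321.

Chen, X., Xu, M. and Wu, W. B. (2013). Covariance and precision matrix estimation for high-dimensional time series. \textit{Annals of Statistics}, 41:2994--3021.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. \textit{Biometrika}, 81:425--455.

El Karoui, N. (2008). Operator norm consistent estimation of large-dimensional sparse covariance matrices. \textit{Annals of Statistics}, 36:2717--2756.

Gradwohl, R. and Yehudayoff, A. (2007). $t$-wise independence with local dependencies. arXiv:0706.1637.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. \textit{Random Structures and Algorithms}, 24:234--248.

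Liu, Y., Song, F. and Feng, L. (2026). Difference-based high-dimensional long-run covariance matrix estimation for mean-shift time series. arXiv:2603.17226.

Pelekis, C., Ramon, J. and Wang, Y. (2015). H\"older-type inequalities and their applications to concentration and correlation bounds. arXiv:1511.07204.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \textit{Annals of Probability}, 22:1679--1706.

Rigollet, P. and H\"utter, J.-C. (2023). High-dimensional statistics. arXiv:2310.19244.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. \textit{Journal of Theoretical Probability}, 22:146--163.

Shu, H. and Nan, B. (2019). Estimation of large covariance and precision matrices from temporally dependent observations. \textit{Annals of Statistics}, 47:1321--1350.

Song, S. (2011). Dynamic large spatial covariance matrix estimation in application to semiparametric model construction via variable clustering: the SCE approach. arXiv:1106.3921.

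Wainwright, M. J. (2019). \textit{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press.
\par\endgroup
\end{document}
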